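\documentclass[11pt,draftcls,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{amsthm}
\usepackage{cite}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\col}{\mathrm{col}}
\newcommand{\diag}{\mathrm{diag}}

\allowdisplaybreaks

\begin{document}

\title{A telescoping proof of the Hien--Trinh stability criterion
for discrete-time delay systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle
\pagestyle{plain}

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Hien and Trinh
that a linear discrete-time system, whose delay varies between two positive integers,
is asymptotically stable when certain linear matrix inequalities are feasible.
The single and double summation inequalities behind the theorem are both obtained
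by iterating one telescoping identity. No orthogonal polynomials, norm evaluations
or optimization of auxiliary parameters are needed.
The hypotheses and all coefficients of the criterion are unchanged.
\end{abstract}

\begin{IEEEkeywords}
Summation inequalities, telescoping sums, interval delay, linear matrix inequalities.
\end{IEEEkeywords}

\section{Introduction}

A delay in a feedback loop can destroy stability, and a standard way to exclude this
is to solve linear matrix inequalities (LMIs) derived from a Lyapunov--Krasovskii
functional \cite{F}. In discrete time, the main step of such a derivation is to bound
a sum of squared increments from below, using only a few values and averages of the state.

Jensen's inequality is the basic bound of this kind. A correction term, modeled on the
Wirtinger-based integral inequality \cite{SG}, was added in \cite{SGF,NPT}.
Hien and Trinh \cite{HT} found a second correction and also refined the bound for
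double sums. With the reciprocally convex inequality \cite{PKJ}, these estimates gave
their stability criterion \cite[Theorem~1]{HT}. Their proof perturbs the sequence by
polynomials, sums by parts and optimizes the perturbation.

The simplest earlier route to these estimates that we know is Bessel's inequality for
discrete orthogonal polynomials; see Nam, Trinh and Pathirana \cite{NTP} and
Gyurkovics, Kiss, Nagy and Tak\'acs \cite{GKNT}. The resulting bounds remain
in use \cite{ETB}. Bessel's inequality itself is immediate, and the work lies in making
it explicit. The criterion of \cite{HT} calls for two families of polynomials that
depend on the length of the interval. One must establish their orthogonality and norms,
and then express each Fourier coefficient through averages of the state.

In this paper, the criterion is proved without those calculations. We let the length of
the interval vary and regard the averages as running means. The five vectors that occur
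in the estimates then satisfy first-order relations with small integer coefficients.
A single identity splits a weighted sum of squares into one square and another sum of
the same type, and the relations allow it to be applied again. Three applications give
the single summation inequality and two give the double one, directly in the variables
of the LMIs. Stability follows by summing over time.
The inequalities and the criterion are known; the contribution is the proof.

Section II contains the identity, and Section III deduces the summation inequalities.
Section IV proves the criterion and compares the argument with the earlier ones.

\section{Preliminaries}

\textbf{Notations:} We write $\mathbb{Z}[a,b]=\{a,\dots,b\}$, and $\mathbb{S}_n^+$ for the
symmetric positive definite $n\times n$ matrices. The Euclidean norm is $|\cdot|$, and
$|x|_M=(x^TMx)^{1/2}$ is the seminorm given by a symmetric $M\geq0$. The symbols $\col$ and
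$\diag$ form block columns and block diagonal matrices, $\mathtt{He}(M)=M+M^T$,
and $\Delta x(k)=x(k+1)-x(k)$. Empty sums are zero.

Fix $R\in\mathbb{S}_n^+$ and an integer $\ell\geq0$.
For $y:\mathbb{Z}[0,\ell]\to\mathbb{R}^n$ define
\[
(\theta y)(j)=j\big(y(j)-y(j-1)\big),\qquad (\theta y)(0)=0.
\]
For integers $a\geq-1$ and $b\geq1$, put
\[
K_{a,b}(j)=\begin{cases}\dfrac{(j+a)!\,(j-b)!}{(j!)^2},& j\geq b,\\[1mm] 0,& j<b,\end{cases}
\qquad\quad
E_{a,b}(y)=\sum_{j=1}^{\ell}K_{a,b}(j)\,|y(j)|_R^2\geq0.
\]

\begin{lemma}\label{lm1}
Let $a\geq0$ and $b\geq1$ be integers, and suppose that $y(j)=0$ for $j<b$. Then
\begin{equation}\label{key}
E_{a-1,b}\big((\theta+a)y\big)
=(a+b)K_{a,b}(\ell)\,|y(\ell)|_R^2+E_{a,b+1}\big((\theta-b)y\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $G(j)=(a+b)K_{a,b}(j)|y(j)|_R^2$. Since $G(0)=0$, it suffices to show that the
$j$th summand on the left exceeds the $j$th summand on the right by $G(j)-G(j-1)$.
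For $j<b$ all terms vanish. For $j=b$ both quantities equal $G(b)$, because
$((\theta+a)y)(b)=(a+b)y(b)$. For $j>b$, the cross terms cancel in
\begin{multline*}
\frac{|(j+a)y(j)-jy(j-1)|_R^2}{j+a}-\frac{|(j-b)y(j)-jy(j-1)|_R^2}{j-b}\\
=(a+b)\Big(|y(j)|_R^2-\frac{j^2}{(j+a)(j-b)}\,|y(j-1)|_R^2\Big),
\end{multline*}
and multiplication by $K_{a,b}(j)$ gives the claim.
\end{proof}

\section{Summation inequalities by telescoping}

For $z:\mathbb{Z}[0,\ell]\to\mathbb{R}^n$, consider the running means
\[
m(j)=\frac1{j+1}\sum_{i=0}^jz(i),\qquad
v(j)=\frac{2}{(j+1)(j+2)}\sum_{s=0}^j\sum_{i=0}^sz(i),
\]
and the five sequences
\begin{equation}\label{ys}
\begin{gathered}
y_1=z-z(0),\qquad y_3=z+z(0)-2m,\qquad y_5=z-z(0)-6m+6v,\\
y_2=z-m,\qquad y_4=z-4m+3v.
\end{gathered}
\end{equation}
The coefficients used in \cite{HT} are $c_1(1)=c_2(1)=c_3(1)=1$ and, for $\ell\geq2$,
\[
c_1(\ell)=\frac{\ell+1}{\ell-1},\qquad
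c_2(\ell)=\frac{(\ell+1)(\ell+2)^2}{(\ell-1)(\ell^2+11)},\qquad
c_3(\ell)=\frac{\ell+2}{\ell-1}.
\]

\begin{lemma}\label{lm2}
Let $R\in\mathbb{S}_n^+$, $\ell\geq1$ and $z:\mathbb{Z}[0,\ell]\to\mathbb{R}^n$. Then
\begin{align}
\ell\sum_{j=1}^\ell|z(j)-z(j-1)|_R^2
&\geq|y_1(\ell)|_R^2+3c_1(\ell)|y_3(\ell)|_R^2+5c_2(\ell)|y_5(\ell)|_R^2,\label{single}\\
\sum_{j=1}^\ell j\,|z(j)-z(j-1)|_R^2
&\geq\frac{2(\ell+1)}{\ell}\Big(|y_2(\ell)|_R^2+2c_3(\ell)|y_4(\ell)|_R^2\Big).\label{double}
\end{align}
\end{lemma}

\begin{proof}
The means obey $(j+1)m(j)-jm(j-1)=z(j)$ and $(j+2)v(j)-jv(j-1)=2m(j)$, that is,
$\theta m=z-m$ and $\theta v=2(m-v)$. Applying $\theta$ to \eqref{ys} therefore gives
\begin{equation}\label{rel}
\begin{alignedat}{2}
\theta y_1&=\theta z&&=(\theta+1)y_2,\\
(\theta-1)y_1&=\theta z-z+z(0)&&=(\theta+1)y_3,\\
(\theta-1)y_2&=\theta z-2z+2m&&=(\theta+2)y_4,\\
(\theta-2)y_3&=\theta z-4z-2z(0)+6m&&=(\theta+2)y_5.
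\end{alignedat}
\end{equation}
By \eqref{ys}, $y_1$ and $y_2$ vanish at $j=0$, $y_3$ and $y_4$ vanish for $j\leq1$,
and $y_5$ vanishes for $j\leq2$.

Now apply Lemma \ref{lm1} to $y_1,y_3,y_5$ with $(a,b)=(0,1),(1,2),(2,3)$.
By \eqref{rel}, the remainder of each step is the left-hand side of the next.
Since $K_{-1,1}(j)=1/j^2$, we get
\begin{equation}\label{id1}
\begin{aligned}
\sum_{j=1}^\ell|z(j)-z(j-1)|_R^2&=E_{-1,1}(\theta y_1)
=K_{0,1}|y_1|_R^2+E_{0,2}\big((\theta+1)y_3\big)\\
&=K_{0,1}|y_1|_R^2+3K_{1,2}|y_3|_R^2+E_{1,3}\big((\theta+2)y_5\big)\\
&=K_{0,1}|y_1|_R^2+3K_{1,2}|y_3|_R^2+5K_{2,3}|y_5|_R^2+E_{2,4}\big((\theta-3)y_5\big),
\end{aligned}
\end{equation}
where the terms outside $E$ are evaluated at $\ell$. Since $K_{0,1}(j)=1/j$,
applying the lemma to $y_2,y_4$ with $(a,b)=(1,1),(2,2)$ gives
\begin{equation}\label{id2}
\begin{aligned}
\sum_{j=1}^\ell j\,|z(j)-z(j-1)|_R^2&=E_{0,1}\big((\theta+1)y_2\big)
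=2K_{1,1}|y_2|_R^2+E_{1,2}\big((\theta+2)y_4\big)\\
&=2K_{1,1}|y_2|_R^2+4K_{2,2}|y_4|_R^2+E_{2,3}\big((\theta-2)y_4\big).
\end{aligned}
\end{equation}
Drop the two remainders. If $\ell<b$, the vector accompanying $K_{a,b}$ is zero and its
coefficient is irrelevant. Otherwise the definition of $K_{a,b}(\ell)$ reads
\[
\ell K_{0,1}=1,\quad \ell K_{1,2}=c_1,\quad
\ell K_{2,3}=\frac{\ell^2+11}{\ell^2-4}\,c_2\geq c_2,\quad
K_{1,1}=\frac{\ell+1}{\ell},\quad K_{2,2}=\frac{\ell+1}{\ell}\,c_3.
\]
This proves \eqref{single} and \eqref{double}.
\end{proof}

\begin{remark}\label{rm1}
Lemma \ref{lm2} is a restatement of Lemmas 2 and 3 of \cite{HT}. Given $u_a,\dots,u_b$,
take $\ell=b-a+1$ and $z(j)=\sum_{i=a}^{b-j}u_i$. The left-hand side of \eqref{double}
becomes $\sum_{k=a}^b\sum_{s=a}^k|u_s|_R^2$. In the notation of that paper,
$y_1(\ell),\dots,y_5(\ell)$ become $-\upsilon_1$, $-\upsilon_2/(\ell+1)$, $\zeta_1$,
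$2\zeta_4/(\ell+1)$ and $-\zeta_2$. For $\ell\geq3$, \eqref{id1} has the larger coefficient
$\ell K_{2,3}(\ell)$ in place of $c_2(\ell)$; this improvement is known from \cite{NTP,GKNT}.
\end{remark}

\begin{remark}
The case $(a,b)=(0,1)$ of Lemma \ref{lm1} is the classical updating formula for a sample
variance \cite{W}. Completing a square so that the rest telescopes is a familiar method for
discrete Hardy inequalities, and it is iterated for their higher-order versions in \cite{SW}.
The relations between $y_1,y_3,y_5$ in \eqref{rel} are discrete analogues of the
differential equations for Legendre coefficients on a growing interval \cite{GDERR}.
None of these results is assumed here.
\end{remark}

On intervals whose length depends on the delay, we use constant coefficients.

\begin{corollary}\label{cor}
Let $R\in\mathbb{S}_n^+$, $\ell\geq0$ and $z:\mathbb{Z}[0,\ell]\to\mathbb{R}^n$. Then
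\begin{align}
\ell\sum_{j=1}^\ell|z(j)-z(j-1)|_R^2
&\geq|y_1(\ell)|_R^2+3|y_3(\ell)|_R^2+5|y_5(\ell)|_R^2,\label{single0}\\
\sum_{j=1}^\ell j\,|z(j)-z(j-1)|_R^2&\geq2|y_2(\ell)|_R^2+4|y_4(\ell)|_R^2.\label{double0}
\end{align}
\end{corollary}

\begin{proof}
For $\ell=0$ every term is zero. For $\ell\geq1$ use Lemma \ref{lm2} and $c_i(\ell)\geq1$,
noting that $(\ell+2)^2>\ell^2+11$ when $\ell\geq2$.
\end{proof}

\section{Stability under an interval time-varying delay}

\subsection{Stability conditions}

Let $A,A_d\in\mathbb{R}^{n\times n}$, let $1\leq h_1\leq h_2$ be integers,
and set $h_{12}=h_2-h_1$. The system is
\begin{equation}\label{sys}
\begin{cases}
x(k+1)=Ax(k)+A_dx(k-h(k)),& k\geq0,\\
x(k)=\phi(k),& k\in\mathbb{Z}[-h_2,0],
\end{cases}
\end{equation}
where $h(k)\in\mathbb{Z}[h_1,h_2]$ is an arbitrary sequence.
We write $\|\phi\|=\max_k|\phi(k)|$.

The following matrices are those of \cite{HT}. Let $e_1,\dots,e_{10}\in\mathbb{R}^{n\times10n}$
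be the block rows of $I_{10n}$. Put $\mathcal{A}=(A-I_n)e_1+A_de_3$,
$\gamma(j)=(j+1)(j+2)/2$, and
\begin{align*}
\Omega(h)&=\col\{e_1,\,(h_1+1)e_5,\,(h-h_1+1)e_6+(h_2-h+1)e_7,\,\gamma(h_1)e_8\},\\
\Omega_1&=\col\{-\mathcal{A},\,e_2,\,e_3+e_4,\,(h_1+1)e_5\},\qquad
\Omega_2=\col\{0,\,e_1,\,e_2+e_3,\,(h_1+1)e_1\},\\
\Gamma_r&=\col\{e_r-e_{r+1},\,e_r+e_{r+1}-2e_{r+4},\,e_r-e_{r+1}+6e_{r+4}-6e_{r+7}\},
\quad r=1,2,3,\\
\Gamma_4&=\col\{e_2-e_5,\,e_2-4e_5+3e_8\},\qquad \Gamma_5=\col\{e_3-e_6,\,e_4-e_7\},\\
\Gamma_6&=\col\{e_3-4e_6+3e_9,\,e_4-4e_7+3e_{10}\},\\
\tilde R_2&=\diag\{R_2,3R_2,5R_2\},\qquad
M=\begin{bmatrix}\tilde R_2&X\\X^T&\tilde R_2\end{bmatrix},\\
\Pi_0(h)&=\mathtt{He}\big(\Omega(h)^TP(\Omega_2-\Omega_1)\big)
+\Omega_1^TP\Omega_1-\Omega_2^TP\Omega_2,\\
\Pi_1&=e_1^TQ_1e_1-e_2^TQ_1e_2+e_2^TQ_2e_2-e_4^TQ_2e_4,\\
\Pi_2&=\mathcal{A}^T\big[h_1^2R_1+h_{12}^2R_2+\gamma(h_1-1)S_1
+\gamma(h_{12}-1)S_2\big]\mathcal{A},\\
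\Pi_3&=\Gamma_1^T\diag\{R_1,3c_1(h_1)R_1,5c_2(h_1)R_1\}\Gamma_1,\qquad
\Pi_4=\col\{\Gamma_2,\Gamma_3\}^TM\,\col\{\Gamma_2,\Gamma_3\},\\
\Pi_5&=\frac{2(h_1+1)}{h_1}\,\Gamma_4^T\diag\{S_1,2c_3(h_1)S_1\}\Gamma_4,\\
\Pi_6&=2\Gamma_5^T\diag\{S_2,S_2\}\Gamma_5+4\Gamma_6^T\diag\{S_2,S_2\}\Gamma_6.
\end{align*}

\begin{theorem}[Hien and Trinh \cite{HT}]\label{thm}
Suppose that $P\in\mathbb{S}_{4n}^+$, $Q_1,Q_2,R_1,R_2,S_1,S_2\in\mathbb{S}_n^+$
and $X\in\mathbb{R}^{3n\times3n}$ satisfy $M\geq0$ and
\begin{equation}\label{lmi}
\Pi(h):=\Pi_0(h)+\Pi_1+\Pi_2-\Pi_3-\Pi_4-\Pi_5-\Pi_6<0\qquad\text{for }h\in\{h_1,h_2\}.
\end{equation}
Then \eqref{sys} is asymptotically stable for every delay sequence with values in
$\mathbb{Z}[h_1,h_2]$. More precisely, $\sum_{k\geq0}|x(k)|^2\leq C\|\phi\|^2$,
where $C$ depends neither on $\phi$ nor on the delay sequence.
\end{theorem}

\begin{proof}
Since $\Pi(h)$ is affine in $h$, there is an $\varepsilon>0$ such that
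$\Pi(h)\leq-\varepsilon I$ on $[h_1,h_2]$. Attach to each lag $i$ the weight
\[
W_i=\begin{cases}h_1R_1+iS_1,&1\leq i\leq h_1,\\
h_{12}R_2+(i-h_1)S_2,&h_1<i\leq h_2,\end{cases}
\qquad\text{so that}\qquad
\Pi_2=\sum_{i=1}^{h_2}\mathcal{A}^TW_i\mathcal{A}.
\]

Fix $k\geq0$, and write $h=h(k)$ and $d_i=\Delta x(k-i)$. The lags
$(\tau_1,\tau_2,\tau_3,\tau_4)=(0,h_1,h,h_2)$ cut the history into three windows.
Read window $r$ backwards, as
\[
z(j)=x(k-\tau_r-j),\qquad 0\leq j\leq\ell_r:=\tau_{r+1}-\tau_r,
\]
so that $z(j)-z(j-1)=-d_{\tau_r+j}$. Let $m_r$ and $v_r$ be its means at $j=\ell_r$, and set
\[
\zeta=\col\{x(k),\,x(k-h_1),\,x(k-h),\,x(k-h_2),\,m_1,m_2,m_3,\,v_1,v_2,v_3\}.
\]
Evaluate the sequences \eqref{ys} at the end of each window. Then
$\Gamma_r\zeta=\col\{-y_1,y_3,-y_5\}$ for window $r$, and $\Gamma_4\zeta=\col\{y_2,y_4\}$
for window $1$. The blocks of $\Gamma_5\zeta$ are the vectors $y_2$ of windows $2$ and $3$,
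and the blocks of $\Gamma_6\zeta$ are their vectors $y_4$.
Lemma \ref{lm2} on window $1$, and \eqref{double0} on the other two
(with $i-h\leq i-h_1$ on the last), give
\[
\zeta^T(\Pi_3+\Pi_5)\zeta\leq\sum_{i=1}^{h_1}|d_i|_{W_i}^2,\qquad
\zeta^T\Pi_6\zeta\leq\sum_{i=h_1+1}^{h_2}(i-h_1)|d_i|_{S_2}^2.
\]
Put $D_r=\sum_{j=1}^{\ell_r}|d_{\tau_r+j}|_{R_2}^2$. The triangle inequality for $|\cdot|_M$,
then \eqref{single0}, and then the Cauchy--Schwarz inequality yield
\begin{equation}\label{rc}
\zeta^T\Pi_4\zeta\leq\big(|\Gamma_2\zeta|_{\tilde R_2}+|\Gamma_3\zeta|_{\tilde R_2}\big)^2
\leq\big(\sqrt{\ell_2D_2}+\sqrt{\ell_3D_3}\big)^2\leq h_{12}(D_2+D_3).
\end{equation}
The three bounds add up to
\begin{equation}\label{past}
\zeta^T(\Pi_3+\Pi_4+\Pi_5+\Pi_6)\zeta\leq\sum_{i=1}^{h_2}|\Delta x(k-i)|_{W_i}^2.
\end{equation}

To interpret $\Pi_0(h)$, compare the two vectors
\begin{align*}
\tilde x(k)&:=\col\Big\{x(k),\ \sum_{i=1}^{h_1}x(k-i),\ \sum_{i=h_1+1}^{h_2}x(k-i),\
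\sum_{i=1}^{h_1}(h_1+1-i)x(k-i)\Big\},\\
\Omega(h)\zeta&=\col\Big\{x(k),\ \sum_{i=0}^{h_1}x(k-i),\ x(k-h)+\sum_{i=h_1}^{h_2}x(k-i),\
\sum_{i=0}^{h_1}(h_1+1-i)x(k-i)\Big\}.
\end{align*}
As $\mathcal{A}\zeta=\Delta x(k)$, we have $(\Omega(h)-\Omega_1)\zeta=\tilde x(k+1)$ and
$(\Omega(h)-\Omega_2)\zeta=\tilde x(k)$. Hence
$\zeta^T\Pi_0(h)\zeta=|\tilde x(k+1)|_P^2-|\tilde x(k)|_P^2$.
Combining $\zeta^T\Pi(h)\zeta\leq-\varepsilon|x(k)|^2$ with \eqref{past}, we obtain
\begin{equation}\label{diss}
\begin{aligned}
\varepsilon|x(k)|^2\leq{}&\big(|\tilde x(k)|_P^2-|\tilde x(k+1)|_P^2\big)
+\big(|x(k-h_1)|_{Q_1}^2-|x(k)|_{Q_1}^2\big)\\
&+\big(|x(k-h_2)|_{Q_2}^2-|x(k-h_1)|_{Q_2}^2\big)
+\sum_{i=1}^{h_2}\big(|\Delta x(k-i)|_{W_i}^2-|\Delta x(k)|_{W_i}^2\big).
\end{aligned}
\end{equation}

Each bracket has the form $f(k-p)-f(k)$, with $f\geq0$ and a fixed integer $p\geq0$.
Its sum over $0\leq k\leq N$ is at most $f(-1)+\dots+f(-p)$, which in every case is
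a fixed quadratic form in $\phi$. Thus $\sum_{k=0}^N|x(k)|^2\leq C\|\phi\|^2$ for all $N$,
with $C$ independent of $\phi$ and of the delay sequence. In particular,
$|x(k)|\leq\sqrt C\,\|\phi\|$ for all $k\geq0$, and $x(k)\to0$.
\end{proof}

\begin{remark}
Estimate \eqref{rc} is the reciprocally convex bound of \cite{PKJ}, argued as in
\cite[Lemma~4]{HT} but without dividing by $\ell_2$ or $\ell_3$. It therefore covers
$h=h_1$, $h=h_2$ and $h_1=h_2$ as it stands. Summing \eqref{diss} over time is customary in
the method of integral quadratic constraints, used for varying delays in \cite{Kao}.
Here it is equivalent to using the functional of \cite{HT}, and it saves
writing down and differencing the double and triple sums in that functional.
\end{remark}

\subsection{Example and comparison}

The LMIs are unchanged, so no new delay bounds are reported.
The following example allows the constants to be checked by hand.

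\begin{example}
Let $n=1$, $R=1$, $\ell=3$ and $z=(0,0,0,1)$. Then $m(3)=\frac14$ and $v(3)=\frac1{10}$,
and $y_1(3),\dots,y_5(3)$ equal $1,\frac34,\frac12,\frac3{10},\frac1{10}$.
Identities \eqref{id1} and \eqref{id2} read
\[
1=\tfrac13+\tfrac12+\tfrac16+0,\qquad 3=\tfrac32+\tfrac65+\tfrac3{10},
\]
where the last term of each is the remainder.
\end{example}

Table \ref{tb} lists what must be verified to reach \eqref{single} and \eqref{double} by
each route. In the second route, the inner products can be taken from the literature, but
the conversion to state averages remains. Corollaries 1 and 2 of \cite{GKNT} quote the norms
and omit the remaining computation because of its length. In the present route there is
no conversion, since the argument starts from the vectors that occur in the LMIs, and all
five coefficients are values of the one expression $(a+b)K_{a,b}(\ell)$.

\begin{table}[!htb]
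\caption{Calculations needed for the two summation inequalities}\label{tb}
\centering
\begin{tabular}{p{0.27\textwidth}p{0.65\textwidth}}\hline
Route & What has to be verified\\ \hline
Polynomial perturbation \cite{HT} &
Two separate expansions, repeated summation by parts, sums of polynomials of degree up to four,
three scalar optimizations, and conversion to state averages\\
Orthogonal polynomials \cite{NTP,GKNT} &
Five polynomials for two weights, four orthogonality relations and five norms
(sums of degree up to four), and conversion of five Fourier coefficients to state averages\\
This paper &
The two-square identity in Lemma \ref{lm1}, and the four lines of linear relations
\eqref{rel} with the initial zeros of $y_1,\dots,y_5$\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}

The stability criterion of Hien and Trinh has been proved with its original hypotheses and
coefficients. Both summation inequalities on which it rests come from telescoping in the
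length of the interval, and the stability estimate comes from telescoping in time.

\begin{thebibliography}{99}

\bibitem{F} E. Fridman. \emph{Introduction to Time-Delay Systems: Analysis and Control}.
Birkh\"auser, 2014.

\bibitem{SG} A. Seuret and F. Gouaisbaut. Wirtinger-based integral inequality: Application to
time-delay systems. \emph{Automatica}, 49(9): 2860--2866, 2013.

\bibitem{SGF} A. Seuret, F. Gouaisbaut, and E. Fridman. Stability of discrete-time systems with
time-varying delays via a novel summation inequality. \emph{IEEE Trans. Autom. Control}, 2015,
doi: 10.1109/TAC.2015.2398885.

\bibitem{NPT} P.T. Nam, P.N. Pathirana, and H. Trinh. Discrete Wirtinger-based inequality and
its application. \emph{J. Franklin Inst.}, 352(5): 1893--1905, 2015.

\bibitem{HT} L.V. Hien and H. Trinh. New summation inequalities and their applications to
discrete-time delay systems. arXiv:1505.06344, 2015.

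\bibitem{PKJ} P.G. Park, J.W. Ko, and C. Jeong. Reciprocally convex approach to stability of
systems with time-varying delays. \emph{Automatica}, 47(1): 235--238, 2011.

\bibitem{NTP} P.T. Nam, H. Trinh, and P.N. Pathirana. Discrete inequalities based on multiple
auxiliary functions and their applications to stability analysis of time-delay systems.
\emph{J. Franklin Inst.}, 352(12): 5810--5831, 2015.

\bibitem{GKNT} \'E. Gyurkovics, K. Kiss, I. Nagy, and T. Tak\'acs. Multiple summation
inequalities and their application to stability analysis of discrete-time delay systems.
\emph{J. Franklin Inst.}, 354(1): 123--144, 2017. Numbering as in arXiv:1512.02052.

\bibitem{ETB} N. Echakroune, E.H. Tissir, and S. Belamfedel Alaoui. A matrix-separation approach
for stability of discrete-time systems with time-varying delay. arXiv:2611.04928, 2026.

\bibitem{W} B.P. Welford. Note on a method for calculating corrected sums of squares and
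products. \emph{Technometrics}, 4(3): 419--420, 1962.

\bibitem{SW} F. \v{S}tampach and J. Waclawek. Optimal discrete Hardy--Rellich--Birman
inequalities. arXiv:2405.07742, 2024.

\bibitem{GDERR} A. Gu, T. Dao, S. Ermon, A. Rudra, and C. R\'e. HiPPO: Recurrent memory with
optimal polynomial projections. arXiv:2008.07669, 2020.

\bibitem{Kao} C.-Y. Kao. On stability of discrete-time LTI systems with varying time delays.
\emph{IEEE Trans. Autom. Control}, 57(5): 1243--1248, 2012.

\end{thebibliography}

\end{document}
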